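# A short proof of the sharp noise transition in adaptive single-copy stabilizer learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubr showed that the adaptive single-copy learner of Bittel, Eisert, Gong, Mele and Schatzki has a sharp transition on globally depolarized stabilizer states of $n$ qudits of prime dimension $p$. If $c$ is the weight of the pure component, the mean time to record the target is linear, quadratic or exponential in $n$ according as $c^2$ lies above, at or below $p/(p+1)$. We give a shorter, self-contained proof that includes the exact constants, the uniform critical window, the recording penalty and the finite-time failure bound. The main step is one inequality, valid at every noise level and proved by a short induction. It identifies the mean, up to a negligible error, with a convolution of two sequences that do not depend on $n$. All three regimes are read from this formula, with sharper remainders on both sides of the threshold.

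**Keywords.** stabilizer learning; global depolarization; hitting times; separation of variables; reversible chains.

## 1 Introduction

An unknown stabilizer state can be learned from linearly many copies, each measured on its own, if the measurement basis may adapt. The learner of Bittel et al. [1] measures two copies, subtracts the outcomes, and uses the difference to choose its next basis. Without noise, the number of stabilizer generators that are not yet diagonal never increases. Under global depolarization this number, the *rank*, performs a birth–death walk. Schubr [2] determined exactly how the running time changes when the drift of the walk reverses.

The proof in [2] writes the mean as a double sum of products, each affected by both ends of the walk. That sum is then estimated separately for each conclusion. The orders of growth use two-sided product bounds, and the critical window uses two termwise expansions. The linear regime uses truncation and averaging, and the exponential regime uses dominated convergence for a double series.

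We avoid the double sum. Suppose that a round at rank $r$ is charged slightly more than one unit, namely $\prod_{j>r}(1-p^{-j})^{-1}$. The two ends of the walk then decouple exactly, and the mean cost becomes a convolution. The surcharge decays like $p^{-r}$, and one induction shows that its total effect is negligible in every regime (Theorem 4.1). It remains only to compare a single sequence with a geometric sum.

The other steps also shorten. One dimension count gives every case of the rank change, without a description of the target's support. The recording correction is the first-step equation at rank zero. The finite-time bound follows from detailed balance, without a ruin probability or an excursion decomposition.

### 1.1 Relation to previous work

The algorithm is from [1]. The transition theorem, its constants, the exact rank chain and the recording identity are due to Schubr [2], whose proof is the only earlier one we know. We share with it the reduction to the rank chain, the first-step recurrence and the elementary product inequality (8). No result of [1] or [2] is assumed. Our main contribution is the separated formula of Theorem 4.1 and its use in all regimes at once.

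The remaining tools are known. Treating recording as a step to an extra state $-1$ comes from the proof of [1, Theorem III.1]. Lemma 2.1 is the classical near-polygon property of the symplectic dual polar graph [3, Sections 6.4 and 9.4]; compare [4, Corollary 3.6]. The character sum (5) is a qudit form of an identity for computational difference sampling [4, Section 4], [5, Section 2.3]. Summation factors for first-order recurrences are standard, as is the reversibility of birth–death chains [6].

### 1.2 Setting and results

Fix a prime $p$. The input is

$$\rho=c|\psi\rangle\langle\psi|+(1-c)\frac{I}{p^n},\qquad 0<c\le1,$$

where $|\psi\rangle$ is a stabilizer state of $n\ge1$ qudits. The rank $r\in\{0,\dots,n\}$ and the rounds of the learner are defined in Section 2. Rounds are numbered from zero. Let $\tau_0$ be the first round that begins at rank zero, and $\sigma$ the first round whose candidate is $|\psi\rangle$. A subscript on $\mathbb P$ or $\mathbb E$ gives the initial rank, and $g_n(r)=\mathbb E_r\tau_0$.

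We use the parameters

$$q=\frac1p,\quad s=c^2,\quad t=\frac{1-s}{s},\quad R=pt,\quad \kappa=\frac ps=p+R,\quad \mu=\frac sp-(1-s)=\frac{1-R}{\kappa},\tag{1}$$

and the products

$$P_m=\prod_{j=1}^m(1-q^j),\qquad Q_m=\prod_{j=0}^m(1+tq^j),\qquad P_0=Q_{-1}=1.\tag{2}$$

Their limits $C_p=P_\infty$ and $Q_\infty$ are positive and finite. For fixed $p$ and $c$, the transition is as follows.

| Retained signal | Equivalent condition | $\mathbb E_n\sigma$ | Proved in |
|---|---|---|---|
| $c^2>p/(p+1)$ | $R<1$ | $n/\mu+O(1)$ | Theorem 5.2 |
| $c^2=p/(p+1)$ | $R=1$ | $(p+1)n^2/2+O(n)$ | Theorem 5.3 |
| $c^2<p/(p+1)$ | $R>1$ | $K_{p,c}R^n+O\big(n+(R/p)^n\big)$ | Theorem 6.1 |

These three theorems contain Theorems 5.1, 5.2, 6.1 and 6.2 of [2], where the remainders in the first and last rows are $o(n)$ and $o(R^n)$. Section 3 recovers the exact laws [2, Theorems 3.1 and 4.1]. Section 7 recovers the finite-time bound [2, Theorem 7.1] with a smaller constant.

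## 2 The update and its geometry

### 2.1 Labels and rank

Put $\omega=e^{2\pi i/p}$, $X(a)|x\rangle=|x+a\rangle$ and $Z(b)|x\rangle=\omega^{b\cdot x}|x\rangle$. The Pauli operator $X(a)Z(b)$ has label $(a,b)\in\mathbb F_p^{2n}$. Two Paulis commute exactly when the symplectic form $a\cdot b'-b\cdot a'$ vanishes, and $\perp$ denotes the complement for this form. Cliffords act on labels by linear maps that preserve the form.

The learner keeps a Clifford $C$, its frame. The labels of the Paulis having $C|\psi\rangle$ as an eigenvector form an $n$-dimensional space $L=L^\perp$. These Paulis have expectation of modulus one in $C|\psi\rangle$. Any other Pauli fails to commute with one of them, so it has expectation zero. Set

$$D=\{b:(0,b)\in L\},\qquad r=n-\dim D.$$

Thus $r=0$ exactly when $C|\psi\rangle$ is a computational basis state.

### 2.2 A round of the learner

A round of the algorithm of [1] has three steps.

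1. Two copies of $C\rho C^\dagger$ are measured one at a time in the computational basis, with outcomes $x$ and $y$. The state $C^\dagger|x\rangle$ is recorded as the candidate.
2. If $u=x-y$ is zero, the round ends. Otherwise an invertible matrix $M$ with $Mu=e_i$ is chosen, for some pivot $i$. Let $F_u$ be the Clifford $|v\rangle\mapsto|Mv\rangle$. It acts on labels by $(a,b)\mapsto(Ma,M^{-T}b)$.
3. A slope $\gamma\in\mathbb F_p$ is drawn uniformly, and the frame becomes $J_\gamma F_uC$. Here $J_\gamma$ is a Clifford on qudit $i$ that conjugates $XZ^\gamma$ to a multiple of $Z$.

For a subspace $E\le\mathbb F_p^n$, write $u\cdot E=0$ if $u\cdot b=0$ for all $b\in E$.

**Lemma 2.1 (Effect of an update).** *Let $u\ne0$. If $u\cdot D=0$, one slope lowers the rank by one and the other $p-1$ preserve it. Otherwise all $p$ slopes raise it by one.*

*Proof.* Applying $F_u$ preserves the rank and the dot products between $u$ and $D$. So we may take $u=e_i$ and $F_u=I$.

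Let $N=\{(0,b):b_i=0\}$, of dimension $n-1$. Then $N^\perp$ is the direct sum of $N$ and the plane of labels on qudit $i$. The $p+1$ lines of that plane give the spaces

$$W_\infty=N+\langle(0,e_i)\rangle,\qquad W_\gamma=N+\langle(e_i,\gamma e_i)\rangle\quad(\gamma\in\mathbb F_p).$$

Each vector of $N^\perp\setminus N$ lies in exactly one of them. The space $W_\infty$ consists of all diagonal labels, and $J_\gamma$ maps $W_\gamma$ onto it. Hence the old rank is $n-\dim(L\cap W_\infty)$ and the new rank is $n-\dim(L\cap W_\gamma)$.

Since $L\cap N^\perp=(L+N)^\perp$,

$$\dim(L\cap N^\perp)=2n-\dim(L+N)=\dim(L\cap N)+1.\tag{3}$$

So $L\cap N^\perp$ is spanned by $L\cap N$ and one vector outside $N$. The space $W$ containing this vector meets $L$ in dimension $\dim(L\cap N)+1$, and the other $p$ spaces meet $L$ in $L\cap N$. The exceptional space is $W_\infty$ exactly when some $b\in D$ has $b_i\ne0$. This gives both cases. □

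## 3 The rank chain and the recording step

**Theorem 3.1 (Rank chain).** *Given any history with current rank $r\in\{0,\dots,n\}$, the rank falls by one with probability $a_r$, rises by one with probability $b_r$, and otherwise stays fixed, where*

$$\kappa a_r=(1-q^r)(1+tq^{n-r}),\qquad \kappa b_r=R(1-q^{n-r}).\tag{4}$$

*Proof.* The number $\mathbb E\,\omega^{b\cdot u}=|\operatorname{tr}(C\rho C^\dagger Z(b))|^2$ equals $1$ at $b=0$, equals $s$ on $D\setminus\{0\}$, and vanishes elsewhere. Averaging over $b$ in a subspace $E$ gives

$$\mathbb P(u\cdot E=0)=\frac{1-s+s|E\cap D|}{|E|}.\tag{5}$$

For $E=D$ this is $\theta=s(1+tq^{n-r})$. For $E=\mathbb F_p^n$ it gives $\mathbb P(u=0)=q^r\theta$. By Lemma 2.1, $a_r=q(\theta-q^r\theta)$ and $b_r=1-\theta$, which is (4). □

For $1\le r\le n$, let $d_r$ be the mean time to pass from rank $r$ to rank $r-1$, and put $d_{n+1}=0$. Then $g_n(r)=d_1+\dots+d_r$.

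**Proposition 3.2 (First-step equations).** *Put $h_n=(1-c)q^n$ and $F_n=c+h_n$. Then*

$$a_rd_r=1+b_rd_{r+1}\qquad(1\le r\le n),\tag{6}$$

*and for $0\le r\le n$,*

$$\mathbb E_r\sigma=g_n(r)+H_n,\qquad H_n=\frac{1-F_n}{F_n}\big[1+(1-h_n)d_1\big].\tag{7}$$

*Proof.* Send the chain to an absorbing state $-1$ when the target is recorded. This can happen only at rank zero. There the correct outcome has probability $F_n$, and each other outcome has probability $h_n$. So the chain moves from $0$ to $-1$ with probability $F_n$. It moves to $1$ when $x$ is wrong and $y\ne x$, which has probability $(1-F_n)(1-h_n)$. All downward probabilities in this finite chain are positive, so all downward passage times have finite mean.

Conditioning on the first step gives $d_r=1+(1-a_r-b_r)d_r+b_r(d_{r+1}+d_r)$, which is (6). For the mean time $d_0$ from $0$ to $-1$, the same equation reads $F_nd_0=1+(1-F_n)(1-h_n)d_1$. Absorption occurs at time $\sigma+1$, so $\mathbb E_r\sigma=g_n(r)+d_0-1$, which is (7). □

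## 4 One mean formula for all noise levels

We attach one sequence to each end of the walk. Neither depends on $n$. To estimate them we use only

$$0\le1-\prod_j(1-x_j)\le\sum_jx_j\quad(0\le x_j\le1),\qquad\sum_{j>r}q^j\le q^r.\tag{8}$$

For the lower end, put

$$\alpha_r=\prod_{j\ge r}(1-q^j)^{-1}=\frac{P_{r-1}}{C_p}\qquad(r\ge1).$$

Then $\alpha_{r+1}=(1-q^r)\alpha_r$ and $1\le\alpha_r\le1/C_p$. By (8), $1-1/\alpha_r\le q^{r-1}$, so $\alpha_r=1+O_p(q^r)$.

For the upper end, put $f_{-1}=0$ and

$$(1+tq^m)f_m=1+R(1-q^m)f_{m-1}\qquad(m\ge0).\tag{9}$$

Unrolling this recurrence gives

$$f_m=\sum_{\ell=0}^mR^{m-\ell}\,\frac{P_m\,Q_{\ell-1}}{P_\ell\,Q_m}.\tag{10}$$

Finally, write

$$S_m=1+R+\dots+R^m,\qquad U_n=1+t+\dots+t^{n-1}.$$

The fractions in (10) lie in $(0,1]$, so $0<f_m\le S_m$.

**Theorem 4.1 (Separated mean formula).** *Fix $p$ and $c_0>0$. Uniformly in $c\in[c_0,1]$, $n\ge1$ and $0\le r\le n$,*

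$$g_n(r)=\kappa\sum_{i=1}^r\alpha_if_{n-i}+O(U_n),\qquad H_n=\frac{1-c}{c}\,\kappa\alpha_1f_{n-1}+O(U_n).\tag{11}$$

*Proof.* Let $1\le r\le n$ and $m=n-r$. Insert (4) in (6) and divide by $\alpha_{r+1}=(1-q^r)\alpha_r$:

$$(1+tq^m)\frac{d_r}{\kappa\alpha_r}=\frac1{\alpha_{r+1}}+R(1-q^m)\frac{d_{r+1}}{\kappa\alpha_{r+1}}.$$

This is (9) with $1/\alpha_{r+1}$ in place of $1$. The difference $\delta_r=f_{n-r}-d_r/(\kappa\alpha_r)$ therefore satisfies $\delta_{n+1}=0$ and

$$(1+tq^m)\delta_r=\Big(1-\frac1{\alpha_{r+1}}\Big)+R(1-q^m)\delta_{r+1}.$$

By downward induction, $0\le\delta_r\le q^r+R\delta_{r+1}$. Since $qR=t$, iteration gives

$$0\le f_{n-r}-\frac{d_r}{\kappa\alpha_r}\le q^r(1+t+\dots+t^{n-r}).\tag{12}$$

Multiplying by $\kappa\alpha_r\le\kappa/C_p$ and summing over ranks proves the first formula.

By (7), $H_n=\frac{1-c}{c}d_1+O(1+q^nd_1)$. By (12), $q^nd_1\le\kappa\alpha_1q^nS_{n-1}\le\kappa\alpha_1U_n$. The second formula now follows from the first at $r=1$. □

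The error $U_n$ is a geometric sum of ratio $R/p$, while the main term is governed by the ratio $R$. Thus the error is bounded at and above the threshold, and exponentially smaller than the main term below it.

## 5 The linear regime and the critical window

Apply (8) to the fraction in (10), using $(1+tq^j)^{-1}\ge1-Rq^{j+1}$. The fraction differs from one by at most $(1+R)q^\ell$. Hence

$$0\le S_m-f_m\le(1+R)\sum_{\ell=0}^mR^{m-\ell}q^\ell.\tag{13}$$

**Lemma 5.1 (Geometric approximation).** *With the uniformity of Theorem 4.1, both $g_n(r)$ and $\mathbb E_r\sigma$ equal*

$$\kappa\sum_{i=1}^rS_{n-i}+O(S_{n-1}).$$

*Proof.* In (11), replacing each $\alpha_i=1+O(q^i)$ by $1$ costs $O(S_{n-1})$. Replacing each $f_m$ by $S_m$ then costs at most $2\kappa(1+R)S_{n-1}$, by summing (13) over $m<n$. Finally $U_n\le S_{n-1}$, so $H_n=O(S_{n-1})$ as well. □

**Theorem 5.2 (Linear regime).** *Fix $p$ and $c\le1$ with $c^2>p/(p+1)$. Uniformly in $0\le r\le n$, both $g_n(r)$ and $\mathbb E_r\sigma$ equal $r/\mu+O_{p,c}(1)$. In particular, $\mathbb E_n\sigma=pn+O_p(1)$ when $c=1$.*

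*Proof.* Here $0\le R<1$. Insert $S_m=(1-R^{m+1})/(1-R)$ in Lemma 5.1 and use $\kappa/(1-R)=1/\mu$. □

**Theorem 5.3 (Critical window).** *Fix $p$ and $\Lambda<\infty$. Let $c$ vary with $n$ so that $\lambda=n\log R$ satisfies $|\lambda|\le\Lambda$. Put $c_*=\sqrt{p/(p+1)}$ and*

$$\Phi_p(\lambda,\xi)=(p+1)\int_0^\xi\!\int_x^1e^{\lambda(y-x)}\,dy\,dx.$$

*Uniformly in $0\le r\le n$, both $g_n(r)$ and $\mathbb E_r\sigma$ equal*

$$n^2\Phi_p(\lambda,r/n)+O_{p,\Lambda}(n).\tag{14}$$

*Their difference is*

$$H_n=n\,\frac{1-c_*}{c_*}\,\frac{p+1}{C_p}\int_0^1e^{\lambda y}\,dy+O_{p,\Lambda}(1).\tag{15}$$

*Proof.* Since $R=e^{\lambda/n}$, we have $\kappa=p+1+O(1/n)$ and $c=\sqrt{p/\kappa}=c_*+O(1/n)$. Also $c^2\ge p/(p+e^\Lambda)$, so Theorem 4.1 and Lemma 5.1 apply uniformly.

The function $e^{\lambda y}$ is uniformly bounded and Lipschitz on $[0,1]$. Reading $S_{n-i}$ as a Riemann sum gives, for $1\le i\le n$,

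$$S_{n-i}=n\int_0^{1-x}e^{\lambda y}\,dy+O(1)\qquad\Big(\frac{i-1}n\le x\le\frac in\Big).\tag{16}$$

Average over $x$ in this interval and sum over $i\le r$. As $S_{n-1}=O(n)$, Lemma 5.1 yields (14).

For $0\le j\le n$ we have $R^j\le e^\Lambda$. Thus $U_n=\sum_{j<n}R^jq^j=O(1)$, and (13) gives $f_{n-1}=S_{n-1}+O(1)$. Insert these bounds and (16), with $i=1$ and $x=0$, in the second formula of (11). Since $\alpha_1=1/C_p$, this is (15). □

By continuity, if $\lambda\to\lambda_\infty$ and $r/n\to\xi$, both means divided by $n^2$ tend to $\Phi_p(\lambda_\infty,\xi)$. At full rank, integration gives $\Phi_p(0,1)=(p+1)/2$ and, for $\lambda\ne0$,

$$\Phi_p(\lambda,1)=(p+1)\frac{e^\lambda-1-\lambda}{\lambda^2}.$$

## 6 The exponential regime

**Theorem 6.1 (Exponential prefactors).** *Fix $p$ and $c$ with $0<c^2<p/(p+1)$. Put $z=1/R<1$ and*

$$A=\sum_{i\ge1}z^iP_{i-1},\qquad B=\sum_{\ell\ge0}z^\ell\frac{Q_{\ell-1}}{P_\ell},\qquad K_{p,c}=\frac{\kappa B}{Q_\infty}\Big[A+\frac{1-c}{c}z\Big].$$

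*These constants are positive and finite. Up to additive errors $O_{p,c}(n+t^n)=o(R^n)$, the quantities $g_n(n)$, $g_n(1)$ and $\mathbb E_n\sigma$ equal, respectively,*

$$\frac{\kappa AB}{Q_\infty}R^n,\qquad\frac{\kappa zB}{Q_\infty}R^n,\qquad K_{p,c}R^n.$$

*Proof.* The two series have positive bounded coefficients. They therefore converge, with tails $O(z^m)$ after index $m$. By (10) and (8),

$$f_m=R^m\Big(\frac{C_p}{Q_\infty}+O(q^m)\Big)\big(B+O(z^m)\big)=\frac{C_pB}{Q_\infty}R^m+O(1+t^m).$$

Insert this in (11), using $C_p\alpha_i=P_{i-1}$ and $U_n=O(n+t^n)$:

$$g_n(r)=\frac{\kappa B}{Q_\infty}R^n\sum_{i=1}^rz^iP_{i-1}+O(n+t^n),\qquad H_n=\frac{1-c}{c}\,\frac{\kappa zB}{Q_\infty}R^n+O(n+t^n).$$

The sum is $z$ for $r=1$ and $A+O(z^n)$ for $r=n$. Adding $H_n$ to $g_n(n)$ gives the last assertion. □

## 7 Failure within a fixed number of rounds

**Theorem 7.1 (Finite-time bound).** *For $0<c<1$, $n\ge1$ and every integer $T\ge0$,*

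$$\mathbb P_n(\sigma\le T)\le\mathbb P_n(\tau_0\le T)\le T\,Q_{n-1}R^{-n}.\tag{17}$$

*If $R>1$, the right side is at most $T\,C_p^{-1}e^{t/(p-1)}R^{-(n-1)}$. Hence, for fixed $c$ below the threshold, polynomially many rounds starting from full rank record the target with exponentially small probability.*

*Proof.* Let $(r_j)$ be the rank chain of Theorem 3.1, run without absorption. It is reversible for positive weights $\pi_r$ defined by $\pi_ra_r=\pi_{r-1}b_{r-1}$. Thus, for every $j$,

$$\mathbb P_n(r_j=0)=\frac{\pi_0}{\pi_n}\,\mathbb P_0(r_j=n)\le\prod_{r=1}^n\frac{(1-q^r)(1+tq^{n-r})}{R\,(1-q^{n-r+1})}=Q_{n-1}R^{-n}.$$

Summing over $1\le j\le T$ and using $\sigma\ge\tau_0$ proves (17). Finally, $Q_{n-1}\le(1+t)e^{t/(p-1)}$, and for $R>1$,

$$\frac{1+t}{R}=\frac1R+q<1+q<\frac1{1-q}\le\frac1{C_p}.\qquad\square$$

## 8 Interpretation and scope

The main term of (11) has an exact meaning. By (4) and (9), the numbers $\hat d_r=\kappa\alpha_rf_{n-r}$ satisfy

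$$a_r\hat d_r=\alpha_{r+1}+b_r\hat d_{r+1}.$$

They are therefore the mean passage costs when a round at rank $r$ is charged $\alpha_{r+1}$. The sequence $\alpha$ does not depend on the noise and tends to one. The transition is carried by $f$, which is bounded for $R<1$, grows linearly for $R=1$, and grows like $R^m$ for $R>1$.

Recording adds $(1-c)/c$ times the first term of the convolution, up to the error in (11). That term is a fixed fraction of the whole sum only when $f$ grows exponentially. This explains why recording changes the leading constant only below the threshold.

The confidence budgets and the failure of agnostic selection in [2, Corollaries 4.2 and 7.3] follow from the statements proved here by the short arguments given there, which we have not changed. As in [2], the lower bounds concern this particular learner and do not restrict other single-copy algorithms.
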